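# THE EXCEPTIONAL INITIAL POINTS OF NEWTON'S METHOD AND OF A ROBUST MODIFIED NEWTON'S METHOD FOR REAL-ROOTED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust modified Newton's method is designed for points where the derivative vanishes, but its Kantorovich-type theorems exclude such initial points. We study the set of all real initial points from which it fails, for polynomials with only real zeros and under the usual sign rule. For a parameter of constant modulus $\gamma$, this set is empty if and only if $\gamma\ell>1$, where $\ell$ is the least distance between two critical points that are not zeros. For every constant $\gamma\ge0$, and for bounded monotone or slowly varying moduli, its Hausdorff dimension is at most $6/7$, whatever the degree. This strengthens Barna's theorem on Newton's method, for which we also show that the dimension can exceed $7/10$.

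2020 *Mathematics Subject Classification*: 65H04, 65H05, 37E05, 28A80.

*Key words and phrases*: Newton's method, modified Newton's method, global convergence, Barna's theorem, Hausdorff dimension.

## 1. Introduction

Consider a real equation $F(x)=0$. Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.1}$$

is undefined at a critical point of $F$ and takes very long steps near one. Wu [13] and Wang and Wu [11] studied the following remedy.

**ALGORITHM 1.1.**

$$x_{n+1}=x_n-\bigl(F'(x_n)+\alpha_nF(x_n)\bigr)^{-1}F(x_n),$$

where

$$|\alpha_n|=\gamma_n\le\alpha<\infty,\qquad \alpha_nF(x_n)F'(x_n)\ge0. \tag{1.2}$$

Here the moduli $\gamma_n$ are prescribed independently of $x_0$. If $F'(x_n)=0$, either sign of $\alpha_n$ is allowed. If $F(x_n)=0$, the sequence stays at $x_n$. We call a sequence so generated a *run*. It can break down only when $\gamma_n=F'(x_n)=0$. The choice $\gamma_n\equiv0$ gives (1.1).

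The semi-local theory of [11] was extended by Argyros and George [1]. Both papers assume that $F'(x_0)\ne0$, that a Kantorovich-type inequality holds at $x_0$, and that $\alpha$ is small. The singular points that motivate the algorithm are therefore left out. We ask instead about the *exceptional set*

$$E=\{x_0\in\mathbb R:\ \text{some run from }x_0\text{ breaks down or does not converge to a zero}\}.$$

Which parameters make $E$ empty, and how large can $E$ be otherwise?

We treat polynomials with only real zeros, the class for which the global behaviour of (1.1) is classical. Barna [2] showed that the exceptional set of (1.1) is then a null set, in general uncountable; see also [3, 9, 12]. Halley's method has better global behaviour on this class [4], but it needs $F''$.

For a real-rooted polynomial with at least three distinct zeros we prove the following.

- For $\gamma_n\equiv\gamma$, the set $E$ is empty exactly when $\gamma\ell>1$, with $\ell$ as in the abstract. If the zeros are simple and at least $\delta$ apart, then $\gamma\delta\ge1$ suffices in every degree, and the constant $1$ is optimal.
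- If $\liminf(\gamma_{n+1}-\gamma_n)\ge0$, then $\dim_HE\le6/7$. The bound cannot be lowered to $7/10$.
- Let $\{\gamma_n\}$ be non-decreasing. Averaged over the gaps between the zeros, the proportion of initial points that have neither begun to converge monotonically nor entered an explicit region of convergence after $n$ steps is less than $2^{-n}$.

The last two statements include (1.1). To our knowledge, such degree-independent bounds are new even for that method.

Section 2 is devoted to the convergence analysis. The examples of Section 3 establish the claims about the constants $1$ and $7/10$.

## 2. Global convergence

We recall the classical result for comparison. It is not used in our proofs.

**THEOREM 2.1** ([2]; see also [3, 12]). *If all zeros of a real polynomial are real and simple, then the exceptional set of Newton's method has Lebesgue measure zero. It is uncountable when the degree is at least four.*

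Put $g=F'/F$. By (1.2),

$$x_{n+1}=x_n-\frac1{g(x_n)+\alpha_n},\qquad |x_{n+1}-x_n|=\frac1{|g(x_n)|+\gamma_n}. \tag{2.1}$$

The step goes to the left if $g(x_n)>0$ and to the right if $g(x_n)<0$. Its *target* is the first zero $x^*$ of $F$ in the direction of the step. The step *overshoots* if $x^*$ lies strictly between $x_n$ and $x_{n+1}$. Define

$$\Gamma(x)=g(x)-\frac1{x-x^*}.$$

Then a step to the left overshoots if and only if

$$\Gamma(x_n)+\gamma_n<0. \tag{2.2}$$

Steps to the right are always treated by the reflection $x\mapsto-x$.

In all cases below, $g$ has a constant non-zero sign strictly between $x_n$ and its target, so a step that does not overshoot keeps the target. Consequently:

**(M)** *A run that does not break down and has finitely many overshoots converges to a zero.*

Indeed, it eventually moves monotonically towards a fixed target. If its limit were not that target, then $g(x_n)$ would be bounded, and by (1.2) and (2.1) the step lengths would be bounded below, which is impossible.

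Our first result is not restricted to polynomials. Consider the conditions

**(C)** $F$ is continuously differentiable on $I=[c,c']$ and has exactly one zero $x^*$ there, $c<x^*<c'$, $F'(c)=F'(c')=0$, and $\Gamma$ is non-increasing on each of $[c,x^*)$ and $(x^*,c']$.

We measure the error on $I$ by

$$\rho(x)=\frac{x-x^*}{c'-x^*}\quad(x\ge x^*),\qquad \rho(x)=\frac{x^*-x}{x^*-c}\quad(x\le x^*).$$

**THEOREM 2.2.** *Suppose that (C) holds, and at the endpoints of $I$ choose the sign that directs the step into $I$.*

(a) *If $\gamma_n|I|>1$ for all $n$, then for every $x_0\in I$ the iterates $x_1,x_2,\dots$ lie in $(c,c')$ and converge to $x^*$. The errors $\rho(x_n)$ are non-increasing, and every overshoot satisfies*

$$\rho(x_{n+1})\le\frac{\rho(x_n)^2}{\gamma_n|I|}. \tag{2.3}$$

(b) *If $\gamma_n\equiv\gamma$ and $\gamma|I|\le1$, then Algorithm 1.1 has a cycle of period two in $I$.*

*Proof.* Let $x^*=0$ and $I=[-a,b]$. Since $\Gamma(b)=-1/b$, we have

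$$g(x)\ge\frac1x-\frac1b\qquad(0<x\le b). \tag{2.4}$$

Thus $g$ decreases strictly from $+\infty$ to $0$ on $(0,b]$. The situation on $[-a,0)$ is symmetric.

(a) A step that does not overshoot decreases $\rho$. Suppose that the step from $x_n=\theta b$, $0<\theta\le1$, overshoots. By (2.1) and (2.4),

$$0<-x_{n+1}\le\frac{\theta b}{1-\theta+\gamma_nb\theta}-\theta b=\frac{\theta^2b(1-\gamma_nb)}{1-\theta(1-\gamma_nb)}.$$

Hence $\gamma_nb<1$, and the last denominator is at least $\gamma_nb$. Using $\gamma_n(a+b)>1$, we obtain

$$-x_{n+1}\le\theta^2\Bigl(\frac1{\gamma_n}-b\Bigr)\le\frac{\theta^2a}{\gamma_n(a+b)},$$

which is (2.3). It follows that $\rho(x_1)<1$ and that $\rho(x_n)$ is non-increasing. If there are infinitely many overshoots, then (2.3) gives $\rho(x_n)\to0$. Otherwise (M) applies.

(b) For $\lambda\ge0$ define $p(\lambda)<0<q(\lambda)$ by $g(q)=\lambda=-g(p)$. The function $(\lambda+\gamma)(q-p)$ is continuous in $\lambda$ and equals $\gamma|I|\le1$ at $\lambda=0$. As $\lambda\to\infty$ we have $p,q\to0$, while (2.4) and its reflection give

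$$\lambda(q-p)\ge2-\frac qb-\frac{|p|}a.$$

So $(\lambda+\gamma)(q-p)=1$ for some $\lambda\ge0$. By (2.1), the algorithm exchanges $p$ and $q$. ∎

From now on in this section, $F$ is a real polynomial with only real zeros. Its distinct zeros are $r_1<\dots<r_d$, where $d\ge3$, and their multiplicities are $m_1,\dots,m_d$. Then

$$g(x)=\sum_{j=1}^d\frac{m_j}{x-r_j}$$

decreases from $+\infty$ to $-\infty$ on each *gap* $J_k=(r_k,r_{k+1})$ and has one zero $c_k$ there. Conditions (C) hold on each *band* $[c_{k-1},c_k]$, $1<k<d$, with $x^*=r_k$. Put

$$\ell=\min_k(c_{k+1}-c_k),\qquad \delta=\min_k(r_{k+1}-r_k).$$

For $x>r_d$ we have $g(x)>1/(x-r_d)$, so no step from such a point overshoots. The same is true for $x<r_1$. Hence a run whose target is $r_1$ or $r_d$ overshoots at most once more, and converges by (M).

**THEOREM 2.3.** *If $\gamma_n\ell>1$ for all $n$, then $E=\emptyset$. For $\gamma_n\equiv\gamma$,*

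$$E=\emptyset\iff\gamma\ell>1.$$

*If the zeros are simple, then $E=\emptyset$ whenever $\gamma_n\delta\ge1$ for all $n$.*

*Proof.* The first two assertions follow from Theorem 2.2 and the preceding observation.

For the last one we need M. Riesz's inequality $\ell>\delta$ (see [10]), whose short proof we recall. For $c=c_k$ and $c'=c_{k+1}$,

$$0=g(c')-g(c)=\frac1{c'-r_1}+\frac1{r_d-c}+\sum_{j=1}^{d-1}\frac{(r_{j+1}-r_j)-(c'-c)}{(c'-r_{j+1})(c-r_j)}.$$

All denominators are positive, so $c'-c\le\delta$ is impossible. ∎

We turn to parameters that may be small or zero. We first find a region from which the algorithm converges for all parameters.

**LEMMA 2.4.** *If $x_n$ lies in a band, $\rho(x_n)<1/3$, and the step from $x_n$ overshoots, then $\rho(x_{n+1})\le3\rho(x_n)^2$.*

*Proof.* After an affine change of variable, $x^*=0$, the band is $[-a,1]$, and $x_n=\theta\in(0,1/3)$. If $x^*$ has multiplicity $m\ge2$, then $g(x)-m/x$ is decreasing, so $g(\theta)\ge m(1/\theta-1)>1/\theta$ and there is no overshoot. Thus $x^*$ is simple.

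Let $z$ run over the other zeros, repeated according to multiplicity, and put

$$\omega_z=\frac1{(z+a)(z-1)}>0,\qquad Q=\frac1{(2a+1)(2a+\theta)}.$$

From $\Gamma(-a)=1/a$ and $\Gamma(1)=-1$ we get $\sum\omega_z=1/a$. Moreover,

$$\Gamma(\theta)-\Gamma(1)=(1-\theta)\sum_z\omega_z\frac{z+a}{z-\theta}.$$

Each quotient $(z+a)/(z-\theta)$ is at least $aQ$:

- for $z>1$ it exceeds $1$;
- for $z\le-2a$ it is at least $a/(2a+\theta)$;
- for $-2a<z<-a$, the inequality $\omega_z\le1/a$ gives $|z+a|\ge a/(2a+1)$, while $|z-\theta|\le2a+\theta$.

Therefore

$$\theta g(\theta)\ge(1-\theta)(1+\theta Q). \tag{2.5}$$

Next, $Q+3a\ge3/2$. Indeed, since $Q\ge3/((1+2a)(1+6a))$, it suffices to show that $1-6a+4a^2+24a^3\ge0$. This follows from the tangent inequalities $4a^2\ge2a-\frac14$ and $24a^3\ge\frac92a-\frac34$.

Now (2.5) gives

$$\theta g(\theta)(1+3a\theta)\ge(1-\theta)\bigl(1+\tfrac32\theta\bigr)\ge1.$$

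So the step has length at most $\theta+3a\theta^2$, that is, $-x_{n+1}\le3a\theta^2$. ∎

Call a point $x$ *safe* in each of the following cases:

- $x<c_1$ or $x>c_{d-1}$;
- $x$ lies in a band and $\rho(x)<1/3$;
- Newton's step from $x$ is defined and does not overshoot.

Every step takes a safe point to a safe point, and every run through a safe point converges to a zero. The first case was discussed before Theorem 2.3. The second follows from Lemma 2.4 and (M). The third follows from (2.2), the monotonicity of $\Gamma$, and (M).

Let $W\subset\bigcup J_k$ be the set of points that are not safe. On $J_k$ define

$$w(x)=\frac1{x-r_k}+\frac1{r_{k+1}-x},\qquad d\mu=w\,dx,\qquad \varphi(x)=\sqrt{-g'(x)}.$$

The $\mu$-length is the Hilbert metric of the gap, and $\varphi$ is the local norm of the barrier $-\log|F|$ familiar from [8].

**LEMMA 2.5.** *Every point of $W\cap J_k$ is at $\mu$-distance less than $2$ from $c_k$. Moreover, $\mu(W)\le4(d-2)$.*

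*Proof.* The set $W$ is covered by the $2(d-2)$ halves of the bands, so it suffices to prove the first assertion.

Normalize one half to $(0,1]$, with the zero at $0$ and the critical point at $1$. Let $r>1$ be the next zero. If $x\in W\cap(0,1]$, then $x\ge1/3$ and $\Gamma(x)<0$. Hence

$$1>\Gamma(x)-\Gamma(1)\ge\frac1{r-1}-\frac1{r-x}.$$

Put $\xi=(r-x)/(r-1)\ge1$. Multiplication by $1-x$ gives $(\xi-1)^2/\xi\le2/3$, so $\xi<7/3$. Thus $\mu([x,1])=\log(\xi/x)<\log7<2$. ∎

The next lemma is the main step. It shows that the overshoots, run backwards, halve the measure $\mu$ even when all branches are counted together.

**LEMMA 2.6.** *Let $\gamma\ge0$, $y\in J_j$ and $k\ne j$. The equation*

$$g(x)+\gamma\operatorname{sgn}(k-j)=\frac1{x-y} \tag{2.6}$$

*has exactly one solution $x=\Psi_k(y)$ in $J_k$, and this solution is smooth in $(y,\gamma)$ with $\Psi_k'(y)\neq0$. Moreover,*

$$\sum_{k\ne j}w(\Psi_k(y))\,|\Psi_k'(y)|\le\frac12w(y), \tag{2.7}$$

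$$\sum_{k\ne j}\bigl(\varphi(\Psi_k(y))\,|\Psi_k'(y)|\bigr)^{6/7}\le\kappa\,\varphi(y)^{6/7}, \tag{2.8}$$

*where $\kappa=\bigl(\frac14(\frac98)^3\zeta(\frac32)\bigr)^{1/7}<1$.*

*Proof.* Assume $k>j$, the other case being symmetric. For $x\in J_k$ put

$$s=x-y,\qquad u=\frac s{x-r_k}>1,\qquad v=\frac s{r_{k+1}-x}>0.$$

Then $s^2\varphi(x)^2\ge u^2+v^2>1$. Hence $g(x)-1/(x-y)$ has negative derivative on $J_k$, and it runs from $+\infty$ to $-\infty$. This gives existence, uniqueness and smoothness. Differentiating (2.6), we get

$$\Psi_k'(y)=-\frac1{s^2\varphi(x)^2-1}. \tag{2.9}$$

Let $\Delta_k=|(r_k-y)^{-1}-(r_{k+1}-y)^{-1}|$. We have the identities

$$u^2+v^2-1=2(u-1)(v+1)+(u-1-v)^2,$$

$$(u-1)(v+1)=\frac{(r_k-y)(r_{k+1}-y)}{(x-r_k)(r_{k+1}-x)}=\frac{w(x)}{\Delta_k}.$$

Therefore

$$w(x)|\Psi_k'(y)|\le\frac{w(x)}{u^2+v^2-1}\le\frac{\Delta_k}2. \tag{2.10}$$

The sums of $\Delta_k$ over $k>j$ and over $k<j$ telescope. They are at most $1/(r_{j+1}-y)$ and $1/(y-r_j)$, respectively. This proves (2.7).

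The function $t\mapsto t/(s^2t^2-1)$ decreases for $t>1/s$, and the number $t_0=\sqrt{u^2+v^2}/s$ is at most both $\varphi(x)$ and $w(x)$. So (2.9) and (2.10) give

$$\varphi(x)|\Psi_k'(y)|\le\frac{t_0}{u^2+v^2-1}\le\frac{\Delta_k}2. \tag{2.11}$$

Put $e_i=1/(r_{j+i}-y)$ for $1\le i\le d-j$, put $e_i=0$ for larger $i$, and let $S_+=\sum e_i^2$. Summation by parts and the Cauchy–Schwarz inequality yield

$$\sum_{i\ge1}i^{1/4}(e_i-e_{i+1})=\sum_{i\ge1}e_i\bigl(i^{1/4}-(i-1)^{1/4}\bigr)\le\Bigl(\frac98S_+\Bigr)^{1/2},$$

because

$$\sum_{i\ge1}\bigl(i^{1/4}-(i-1)^{1/4}\bigr)^2\le1+\frac1{16}\int_1^\infty t^{-3/2}\,dt=\frac98.$$

By Hölder's inequality,

$$\sum_{k>j}\Delta_k^{6/7}\le\Bigl(\sum_ii^{1/4}(e_i-e_{i+1})\Bigr)^{6/7}\Bigl(\sum_ii^{-3/2}\Bigr)^{1/7}\le2^{2/7}\kappa\,S_+^{3/7}.$$

The same bound holds for $k<j$, with the corresponding sum $S_-$ over the zeros to the left of $y$. Since $S_++S_-\le\varphi(y)^2$, concavity gives

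$$S_+^{3/7}+S_-^{3/7}\le2^{4/7}\varphi(y)^{6/7}.$$

Together with (2.11), this proves (2.8). Finally, $(9/8)^3\zeta(3/2)<1.43\cdot2.62<4$. ∎

We write $\Psi_{k,n}$ for $\Psi_k$ with $\gamma=\gamma_n$. By (1.2) and (2.1), if the step from $x_n\in J_k$ overshoots and ends in a gap, then

$$x_n=\Psi_{k,n}(x_{n+1}). \tag{2.12}$$

Until a zero is reached, $x_n$ is the image of $x_0$ under one of at most $2^n$ rational maps. These maps are non-constant, since they fix all zeros of $F$. In particular, only countably many initial points lead to a breakdown.

Say that a run is *captured at time $n$* if $x_n$ is safe or if $x_n,x_{n+1},\dots$ converges monotonically to a zero. Let $U_n$ be the set of initial points having a run that is not captured at time $n$. Then $E\subset U_n\subset\bigcup J_k$.

**THEOREM 2.7.** *If $\{\gamma_n\}$ is non-decreasing, in particular for Newton's method, then*

$$\sum_{k=1}^{d-1}\frac{|U_n\cap J_k|}{|J_k|}\le(d-2)\,2^{-n},\qquad n=0,1,2,\dots,$$

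*where $|\cdot|$ denotes Lebesgue measure.*

*Proof.* If some step does not overshoot, then by (2.2) and the monotonicity of $\Gamma$ and $\{\gamma_n\}$ no later step does. The run then converges monotonically from that step on. Hence, apart from a countable set of initial points, a run that is not captured at time $n$ starts with $n$ overshoots and has $x_0,\dots,x_n\in W$.

For a Borel set $B\subset\bigcup J_k$ put $T_iB=\bigcup_k\Psi_{k,i}(B\setminus J_k)$. By (2.7), $\mu(T_iB)\le\mu(B)/2$. By (2.12), $U_n$ is contained in $T_0\cdots T_{n-1}W$ up to a countable set. Lemma 2.5 now gives

$$\mu(U_n)\le4(d-2)2^{-n}.$$

It remains to note that $w\ge4/|J_k|$ on $J_k$. ∎

**THEOREM 2.8.** *Suppose that*

$$\liminf_{n\to\infty}(\gamma_{n+1}-\gamma_n)\ge0. \tag{2.13}$$

*Then $E$ has $6/7$-dimensional Hausdorff measure zero. In particular, $\dim_HE\le6/7$ for Newton's method, whatever the degree and the multiplicities.*

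*Proof.* Consider a run that neither breaks down nor converges to a zero. It stays in $W$. We first show that all its steps from a fixed index on overshoot.

By Lemma 2.5, $g$ is bounded on $W$, so all steps from $W$ have length at least some $\varepsilon_0>0$. Also $-\Gamma'\ge(r_d-r_1)^{-2}$ on the gaps, for every target. Put $\varepsilon=\varepsilon_0(r_d-r_1)^{-2}$, and choose $N$ such that $\gamma_{n+1}\ge\gamma_n-\varepsilon$ for $n\ge N$.

Suppose that a step with index $n\ge N$, say to the left, does not overshoot. Then

$$\Gamma(x_{n+1})+\gamma_{n+1}\ge\Gamma(x_n)+\varepsilon+\gamma_n-\varepsilon\ge0.$$

By induction no later step overshoots, which contradicts (M).

A non-constant rational map is a local diffeomorphism outside a finite set. So the preimage under it of an $\mathcal H^{6/7}$-null set is again null. Shifting the sequence $\{\gamma_n\}$ by $N$, we are left with the set $E'$ of initial points of runs that stay in $W$ and always overshoot.

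Let $K_k\subset J_k$ be the closed $\mu$-ball of radius $R\ge2$ about $c_k$. Take $R$ so large that the $\mu$-distance between $\Psi_k(c_j)$ and $c_k$ is at most $R/2$ for all $j\ne k$ and all $\gamma\in[0,\alpha]$. By (2.7), each $\Psi_k$ shrinks $\mu$-lengths by a factor of at least two. Therefore $\Psi_{k,i}(K_j)\subset K_k$. Also $W\subset K:=\bigcup K_k$ by Lemma 2.5.

For a word $\mathbf k=(k_0,\dots,k_n)$ with $k_i\ne k_{i+1}$, put

$$\Phi_{\mathbf k}=\Psi_{k_0,0}\circ\dots\circ\Psi_{k_{n-1},n-1},\qquad Z_{\mathbf k}=\Phi_{\mathbf k}(K_{k_n}).$$

By (2.12), the intervals $Z_{\mathbf k}$ cover $E'$.

The functions $\log|\Psi_{k,i}'|$ are Lipschitz on the compact intervals $K_j$, uniformly in $i$. The image of $K_{k_n}$ after $i$ of the maps has length $O(2^{-i})$. By the chain rule, the oscillation of $\log|\Phi_{\mathbf k}'|$ on $K_{k_n}$ is thus bounded independently of $n$ and $\mathbf k$. Since $\varphi$ is bounded below on $K$, there is a constant $C$, independent of $n$ and $\mathbf k$, such that

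$$|Z_{\mathbf k}|\le C\,\varphi\bigl(\Phi_{\mathbf k}(c_{k_n})\bigr)\,|\Phi_{\mathbf k}'(c_{k_n})|.$$

We apply (2.8) successively to the sums over $k_0,\dots,k_{n-1}$ and obtain

$$\sum_{\mathbf k}|Z_{\mathbf k}|^{6/7}\le C^{6/7}\kappa^n\sum_{k=1}^{d-1}\varphi(c_k)^{6/7}\longrightarrow0.$$

Hence $\mathcal H^{6/7}(E')=0$. ∎

**REMARK 2.9.** (a) The theorems of [1, 11] apply to more general functions, but only near a zero, and they bound the parameters from above. For real-rooted polynomials, convergence from every point is decided by a lower bound. The obstruction is a cycle of period two; see Kahan [7] for the role of such cycles for continuous iteration functions.

(b) The sign rule in (1.2) cannot be dropped. If $\alpha_n\equiv\alpha>0$ and $x_0$ is far enough to the left, then $g(x_n)+\alpha\in(0,\alpha)$ for all $n$, and $x_n\to-\infty$.

(c) Condition (2.13) holds for every monotone sequence satisfying (1.2), and whenever $\gamma_{n+1}-\gamma_n\to0$. We do not know whether Theorem 2.8 holds without it.

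(d) The covering in the last proof is the standard bounded distortion argument [5]. The independence of the degree comes from Lemma 2.6.

## 3. Numerical examples

The first example has a singular initial point, to which the criteria of [1, 11] do not apply. The other two test the constants of Section 2.

**EXAMPLE 3.1.** Let $F(x)=x^3-x$. Then $\ell=2/\sqrt3$, so for a constant modulus $E$ is empty exactly when $\gamma>\sqrt3/2$. For $\gamma=1/3$, for instance, the points $\pm1/2$ form a cycle. Table 1 shows the run with $\gamma=1$ and $\alpha_0=1$ from the critical point $1/\sqrt3$.

**Table 1.** A run from a singular initial point

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x_n$ | $0.57735$ | $-0.42265$ | $5.27\cdot10^{-3}$ | $2.73\cdot10^{-5}$ | $7.47\cdot10^{-10}$ |

**EXAMPLE 3.2.** The function $F(x)=\sin x$ satisfies (C) between any two consecutive critical points. By Theorem 2.2, Algorithm 1.1 with constant modulus converges from every real point, for all choices of signs at critical points, exactly when $\gamma>1/\pi$.

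Now let

$$F_N(x)=\prod_{|j|\le N}(x-j\pi).$$

Then $F_N'/F_N\to\cot x$, together with derivatives, locally uniformly off $\pi\mathbb Z$. So the length of the band around $0$ tends to $\pi=\delta$. If $\gamma\delta<1$, then $E\ne\emptyset$ for all large $N$. Hence the constant $1$ in the last assertion of Theorem 2.3 cannot be decreased.

**EXAMPLE 3.3.** We show that $\dim_HE>7/10$ for Newton's method applied to $F_N$ with $N$ large.

We use the following result [6, Proposition 9.7]. Suppose that finitely many contractions $\Phi_i$ map a compact interval into itself, have disjoint images, and satisfy $|\Phi_i(x)-\Phi_i(y)|\ge b_i|x-y|$ with $b_i>0$. Then their attractor has Hausdorff dimension at least the solution $t$ of $\sum b_i^t=1$.

Let $P$ be the symmetric $M\times M$ matrix with zero diagonal and entries

$$P_{jk}=\bigl(\pi|j-k|+\tfrac12\bigr)^{-7/5}\qquad(j\ne k).$$

As $M\to\infty$, its mean row sum tends to

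$$2\sum_{i\ge1}\bigl(\pi i+\tfrac12\bigr)^{-7/5}\ge2\bigl(\pi+\tfrac12\bigr)^{-7/5}+\frac5\pi\bigl(2\pi+\tfrac12\bigr)^{-2/5}>0.32+0.73>1.$$

Fix $M$ such that $P$ has an eigenvalue greater than $1$. Then the trace of $P^{2n}$ tends to infinity, so $(P^{2n})_{mm}>1$ for some $n$ and $m$.

Let $A_k$ be the closed interval of length $1$ centred at $\pi k+\pi/2$, for $1\le k\le M$. Take $y\in A_j$ and $k\ne j$, and consider the limiting form $\cot x=1/(x-y)$ of (2.6) on $(\pi k,\pi k+\pi)$. Since $\tan\frac12>1/(\pi-1)$, its solution lies in the interior of $A_k$. It lies in the half facing $y$, because $\cot x$ has the sign of $x-y$.

With $\varphi^2=1+\cot^2x$, formula (2.9) becomes $|\Psi_k'(y)|=(x-y)^{-2}$. Hence

$$\Psi_k(A_j)\subset\operatorname{int}A_k,\qquad \bigl(\pi|j-k|+\tfrac12\bigr)^{-2}<|\Psi_k'|<\tfrac14\quad\text{on }A_j.$$

These are finitely many strict conditions on compact sets. They therefore also hold for the branches $\Psi_k$ of $F_N$ with $\gamma=0$, once $N$ is large.

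Compose these branches along all words $(k_0,\dots,k_{2n})$ with $k_0=k_{2n}=m$ and $k_i\ne k_{i+1}$. This gives contractions of $A_m$ into itself. Their images are disjoint, because the word is the itinerary of an image point under Newton's method. Their lower Lipschitz constants may be chosen so that

$$\sum_i b_i^{7/10}=(P^{2n})_{mm}>1.$$

So the attractor has dimension greater than $7/10$. The Newton iterates of its points stay in $\bigcup A_k$, which contains no zero of $F_N$. Hence the attractor lies in $E$.

Thus the supremum of $\dim_HE$ for Newton's method over all real-rooted polynomials lies in $(7/10,\,6/7]$. We have not determined its exact value.

## References

[1] I. K. Argyros and S. George, *Expanding the applicability of Newton's method and of a robust modified Newton's method*, Appl. Math. (Warsaw), published online 8 November 2019.

[2] B. Barna, *Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I–III*, Publ. Math. Debrecen 3 (1953), 109–118; 4 (1956), 384–397; 8 (1961), 193–207.

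[3] M. Cosnard and C. Masse, *Convergence presque partout de la méthode de Newton*, C. R. Acad. Sci. Paris Sér. I Math. 297 (1983), 549–552.

[4] M. Davies and B. Dawson, *On the global convergence of Halley's iteration formula*, Numer. Math. 24 (1975), 133–135.

[5] K. Falconer, *Techniques in Fractal Geometry*, Wiley, Chichester, 1997.

[6] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, Chichester, 2003.

[7] W. Kahan, *No period two implies convergence, or why use tangents when secants will do?*, Memorandum UCB/ERL M79/61, Univ. of California, Berkeley, 1979.

[8] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[9] S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc. 13 (1985), 87–121.

[10] A. Stoyanoff, *Sur un théorème de M. Marcel Riesz*, Nouv. Ann. Math. 1 (1926), 97–99.

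[11] Z. Wang and X. Wu, *A semi-local convergence theorem for a robust revised Newton's method*, Comput. Math. Appl. 58 (2009), 1320–1327.

[12] S. Wong, *Newton's method and symbolic dynamics*, Proc. Amer. Math. Soc. 91 (1984), 245–253.

[13] X. Wu, *A new continuation Newton-like method and its deformation*, Appl. Math. Comput. 112 (2000), 75–78.
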